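# Sharp rates for the 3D to 1D convergence of optimal transport plans on networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast optimal plans for the squared shortest-path distance in a network of straight pipes of radius $\varepsilon$ approach those of the underlying metric graph, when the marginals are within $O(\varepsilon)$ of their limits in $W_\infty$. On a planar tree we construct limit densities, positive and $C^s$ on every edge and with a unique optimal plan, for which the order of convergence in $W_1$ is at most $\min\{s/(s+2),1/2\}$. For edgewise continuous densities the convergence can be arbitrarily slow. Conversely, for positive edgewise $C^s$ densities with $s>0$, the distance to the set of optimal plans decays with at least this order on every finite network, up to a logarithm when $s=2$.

## 1 Introduction

A gas network is usually modeled as a metric graph, in which every pipe is reduced to its axis. For optimal transport, this reduction was justified by Burger, Fazeny, Mordant and Pietschmann [5]. They thicken a graph $\mathsf G\subset\mathbb R^3$ to its closed $\varepsilon$-neighborhood $\mathcal N_\varepsilon$ and consider

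$$\min_{\pi\in\Pi(\mu_\varepsilon,\nu_\varepsilon)}\int d_\varepsilon^2\,\mathrm d\pi, \tag{OT}$$

where $d_\varepsilon$ is the length of a shortest path inside $\mathcal N_\varepsilon$ and $\Pi$ denotes the set of couplings. Their main theorem states that, if the marginals converge weakly, every limit point of the optimal plans $\pi_\varepsilon$ is optimal on $\mathsf G$. In particular, $\pi_\varepsilon\to\pi_0$ when the graph problem has a unique solution $\pi_0$. No rate is given.

The costs differ by $O(\varepsilon)$. One might therefore expect the rate $\varepsilon$, or at least $\sqrt\varepsilon$, when $\pi_0$ is unique and the densities are bounded above and below. We show that these assumptions give no rate at all, and that the rate is decided by the smoothness of the densities. Suppose that the marginals are within $O(\varepsilon)$ of their limits in $W_\infty$, and that the limit densities are positive on every edge, with jumps allowed at the nodes. The worst-case $W_1$ distance from $\pi_\varepsilon$ to the optimal plans on $\mathsf G$ is then as follows.

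| Densities on each edge | Order of convergence |
|---|---|
| continuous | arbitrarily slow |
| $C^s$ with $0<s<2$ | $s/(s+2)$, hence $1/3$ for Lipschitz densities |
| $C^s$ with $s\ge2$, or even constant | $1/2$ |

For $0<s<2$, the examples match the upper bound up to an arbitrarily slowly vanishing factor along a sequence of radii. For $s>2$ they match it up to a constant. At $s=2$ the upper bound has one extra logarithm, and we do not know whether it is needed. Theorems 2 and 3 give the precise statements.

The heuristic behind the examples is simple. Two streams go straight through a crossing, one at a time. In three dimensions a turn saves a length of order $\varepsilon$, so the streams would gain by exchanging destinations. To do so they must arrive together. If they alternate on the scale $h$, smoothness limits their amplitude to $h^s$, and they can be synchronized by displacing a background flow by $h^{s+1}$. This costs $h^{2s+2}$ and gains $\varepsilon h^s$. Hence a mass of order $\varepsilon^{s/(s+2)}$ takes a turn that $\pi_0$ never uses.

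The closest quantitative results we know concern the quadratic cost in Euclidean space. Li and Nochetto [9] prove stability of plans near a Lipschitz optimal map. Ford [8] and Ruan [10] give sharp bounds on the error of a nearly optimal plan, and for compactly supported measures a bounded source density already yields a Hölder estimate. These results rest on Brenier's convex potential and do not cover graphs, where geodesics branch [2, 7]. Our upper bound comes from an error bound on graphs (Theorem 1), whose exponent necessarily depends on the smoothness of the densities.

Several ingredients are borrowed. Unfolding transport on a graph onto the real line is used in [2]. Our midpoint coordinates are Minty's parametrization, which Carlier [6] used to quantify the Fenchel–Young inequality. They lead to a system of multiple-membrane type [1, 11], for which we prove an estimate in the spirit of the BV bound of Brezis and Kinderlehrer for the obstacle problem [4]. Deducing stability from an error bound is a standard step in perturbation analysis [3].

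Section 2 proves the error bound, Section 3 treats the zero-width limit, and Section 4 contains the examples. The examples use only Sections 2.1, 2.2, 3.1 and 3.2.

## 2 Nearly optimal transport on metric graphs

### 2.1 Metric graphs and routes

Let $\mathsf G\subset\mathbb R^3$ be a connected union of finitely many segments, the *edges*, which meet only at common endpoints. The endpoints are the *nodes*, and nodes of degree two are allowed. The path distance $d$ on $\mathsf G$ is comparable to the Euclidean distance.

We fix probability measures $\mu,\nu$ on $\mathsf G$ with bounded densities $f,g$. Let $\mathrm{OT}_0$ be the optimal value for the cost $d^2$, and $O^\star$ the set of optimal plans. Wasserstein distances between marginals or plans refer to the Euclidean norm of $\mathbb R^3$ or $\mathbb R^6$. Unless stated otherwise, constants $c,C>0$ may depend on all the fixed data, including $\mu$ and $\nu$.

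**Definition 1 (Edgewise regularity).** For $s=k+\alpha$ with $k\in\mathbb N_0$ and $0<\alpha\le1$, write $C^s=C^{k,\alpha}$, and let $C^0$ denote the continuous functions. The pair $(\mu,\nu)$ is *of class $s$* if, on each open edge, each of $f,g$ either vanishes identically or extends to a strictly positive $C^s$ function on the closed edge. For $0<\tau\le1/2$ we set

$$\gamma(s)=\min\Big\{\frac{s}{s+2},\frac12\Big\},\qquad \mathcal R_s(\tau)=\begin{cases}\tau^{\gamma(s)},&s\ne2,\\ \tau^{1/2}\log(1/\tau),&s=2.\end{cases}$$

Take every edge with both orientations, and let $\iota_i:I_i=[0,|I_i|]\to\mathsf G$ be the arclength parametrization of the oriented edge $i$.

**Definition 2 (Routes and trips).** A *route* is a triple $r=(i,j,L)$ of one of three kinds:

- *direct*, with $i=j$ and $L=0$;
- *forward*, with $L=|I_i|+d(\operatorname{head}i,\operatorname{tail}j)$;
- *backward*, with $L=-|I_j|-d(\operatorname{tail}i,\operatorname{head}j)$.

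A *trip* is a triple $(r,x,y)$ with $x\in I_i$ and $y\in I_j$. Its *signed length* is $\ell=y+L-x$.

A trip describes a path of length $|\ell|$ from $\iota_i(x)$ to $\iota_j(y)$. Reversing the orientations of $i$ and $j$ gives the *mirror* trip, which describes the same path and has signed length $-\ell$. The distance between any two points is realized by a trip, and the orientation at either one of the two ends may be prescribed.

We use two disjoint copies of the set of oriented edges. The *sources* $i$ carry $f_i=\frac12f\circ\iota_i$ and the sign $\sigma_i=1$. The *targets* $j$ carry $f_j=\frac12g\circ\iota_j$ and the sign $\sigma_j=-1$. The letter $a$ stands for either kind.

**Definition 3 (Routed plans).** A *routed plan* is a probability measure $P$ on trips under which $(i,x)$ has density $f_i(x)$ and $(j,y)$ has density $f_j(y)$. The law of the two endpoints is denoted by $\overline P\in\Pi(\mu,\nu)$. The *excess* of $P$ is

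$$\mathcal E(P)=\frac12\int\ell^2\,\mathrm dP-\frac12\mathrm{OT}_0\ge0 .$$

Every coupling lifts to a routed plan of the same cost: choose a shortest trip measurably and replace it by its mirror with probability $1/2$. Hence the compact convex set $\mathcal O=\{\mathcal E=0\}$ projects onto $O^\star$.

### 2.2 Midpoint potentials

By Kantorovich duality [13, Theorem 5.10], there are Lipschitz functions $\phi,\psi$ on $\mathsf G$ with

$$\phi(x)=\min_y\{\tfrac12d(x,y)^2-\psi(y)\},\qquad \psi(y)=\min_x\{\tfrac12d(x,y)^2-\phi(x)\},$$

and $\int\phi\,\mathrm d\mu+\int\psi\,\mathrm d\nu=\frac12\mathrm{OT}_0$. Put $\phi_i=\phi\circ\iota_i$ for sources and $\phi_j=\psi\circ\iota_j$ for targets. Writing $d^2$ as a minimum over trips shows that $x^2/2-\phi_a(x)$ is convex on $I_a$. From now on we discard the sources and targets with $f_a\equiv0$, together with their routes.

For $m\in\mathbb R$ define

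$$U_a(m)=\sigma_a\min_{x\in I_a}\{(m-x)^2-\phi_a(x)\}.$$

The minimizer $X_a(m)$ is the proximal point of the above convex function at $2m$. Thus $X_a:\mathbb R\to I_a$ is nondecreasing, $2$-Lipschitz, onto, and constant near $\pm\infty$. Moreover $U_a'=2\sigma_a(m-X_a)$, so $U_a\in C^{1,1}$. Set

$$w_a=f_a\circ X_a,\qquad F_a=w_aX_a'=w_a\big(1-\tfrac12\sigma_aU_a''\big). \tag{1}$$

Let $M_a$ be a bounded right inverse of $X_a$. Then $X_a$ pushes $F_a\,\mathrm dm$ to $f_a\,\mathrm dx$, and $M_a$ pushes $f_a\,\mathrm dx$ to $F_a\,\mathrm dm$.

The *gap* of the route $r=(i,j,L)$ is $\Gamma_r(m)=U_i(m)-U_j(m-L)$. With $x=X_i(m)$ and $y=X_j(m-L)$, completing the square gives

$$\Gamma_r(m)=\big[\tfrac12\ell^2-\phi_i(x)-\phi_j(y)\big]+2(m-x-\ell/2)^2\ge0. \tag{2}$$

To a general trip we attach the midpoint coordinates $m=x+\ell/2$ and $m'=y-\ell/2=m-L$. Fix $m_0$ so that $[-m_0,m_0]$ contains all midpoint coordinates and the ranges of all $M_a$.

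**Lemma 1.** *Every routed plan satisfies $\int\Gamma_r(m)\,\mathrm dP\le\mathcal E(P)$. Moreover, for every family $\lambda=(\lambda_a)$ of Lipschitz functions,*

$$\int|\lambda_i(m)-\lambda_i(M_i(x))|+|\lambda_j(m')-\lambda_j(M_j(y))|\,\mathrm dP\le C\|\lambda'\|_{L^2(-m_0,m_0)}\,\mathcal E(P)^{1/2}.$$

*Proof.* Define

$$b_a(x,m)=(m-x)^2-\phi_a(x)-\sigma_aU_a(m)=2\int_{M_a(x)}^m(X_a(t)-x)\,\mathrm dt\ge0.$$

For every trip,

$$\tfrac12\ell^2-\phi_i(x)-\phi_j(y)=b_i(x,m)+\Gamma_r(m)+b_j(y,m').$$

The left side integrates to $\mathcal E(P)$, which proves the first claim.

Fix a source $i$, and let $e(t)$ be the mass of the trips from $i$ for which $t$ lies between $M_i(x)$ and $m$. Since $x$ has a bounded density, the integral of $|X_i(t)-x|$ over these trips is at least $e(t)^2/(4\|f\|_\infty)$. Monotonicity of $X_i$ and Fubini's theorem give $\int e^2\le C\mathcal E(P)$. The contribution of $i$ to the integral in the statement is at most $\int|\lambda_i'|\,e$, and the Cauchy–Schwarz inequality applies. Targets are treated in the same way. ∎

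### 2.3 Reduction to finitely many membranes

We call a pair $(a,m)$ a *site*. The *link* $(r,m)$ joins the sites $(i,m)$ and $(j,m-L)$, and it is *tight* if $\Gamma_r(m)=0$. A *flow* is a measurable function $q\ge0$ on links that vanishes off the tight links, and whose sum over the links at $(a,m)$ is $F_a(m)$ for a.e. $m$.

If $P\in\mathcal O$, Lemma 1 shows that the law of $(r,m)$ has a density, which is a flow. Conversely, by (2), the image of any flow under

$$(r,m)\mapsto\big(r,X_i(m),X_j(m-L)\big) \tag{3}$$

belongs to $\mathcal O$.

**Lemma 2.** *Every connected component of the graph of sites and tight links is finite.*

*Proof.* A tight link minimizes $\Gamma_r$, so both $U$ and $U'$ agree at its two ends. They therefore take constant values $u_0,u_1$ on a component.

If $u_1\neq0$, each set $\{U_a=u_0,\ U_a'=u_1\}$ is compact and discrete, hence finite. If $u_1=0$, then $X_a(m)=m$ at every site of the component, and (3) sends its links to trips of length zero. All its sites then represent the same point of $\mathsf G$, so there is at most one for each $a$. ∎

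Let $H$ be a component. Choose $\rho,\Gamma_H>0$ such that:

- the intervals swept out by translating the sites of $H$ by $t\in[-3\rho,3\rho]$ are disjoint;
- under these translations, every non-tight link with an end in $H$ keeps a gap of at least $\Gamma_H$.

We call $H$, with this choice, a *chart*. For a site $\alpha=(a,m)$ of $H$, write $U_\alpha(t)=U_a(m+t)$, and likewise for the other quantities. Links of $H$ are written $\alpha\beta$, with the source first. By (1), any flow satisfies, for a.e. $|t|<3\rho$,

$$\begin{gathered}U_\alpha\ge U_\beta,\qquad q_{\alpha\beta}\ge0,\qquad q_{\alpha\beta}(U_\alpha-U_\beta)=0,\\ w_\alpha\big(\sigma_\alpha-\tfrac12U_\alpha''\big)=\sigma_\alpha F_\alpha=(\operatorname{div}q)_\alpha .\end{gathered} \tag{4}$$

Here $\operatorname{div}$ is outflow minus inflow in $H$. Thus the $U_\alpha$ behave like finitely many membranes that interact only where they touch.

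### 2.4 Regularity of the membranes

For the rest of Section 2, let $(\mu,\nu)$ be of class $s>0$. The vector $F=(F_\alpha)$ can jump when the contact pattern changes, even for smooth densities. We therefore measure its regularity by piecewise approximation.

**Definition 4.** For $s\ge1$, a bounded function on $[-\rho,\rho]$ belongs to $\mathcal A^s$ if there is a constant $C$ with the following property. For each $J\in(0,1]$, the interval splits into at most $CJ^{-1/s}$ subintervals, on each of which the function is a.e. within $J$ of a polynomial of degree at most $C$.

These classes are algebras, they decrease as $s$ grows, and $BV\subset\mathcal A^1$. We may always require the subintervals to have length at most $J^{1/s}$. Integration and Taylor's formula on each subinterval then give two further properties.

- **(a)** If $v$ is Lipschitz and $v'\in\mathcal A^s$, then $v\in\mathcal A^{s+1}$.
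- **(b)** If $v$ is a Lipschitz vector with components in $\mathcal A^s$, and $\Theta$ is $C^s$ on a compact convex set containing its range, then $\Theta\circ v\in\mathcal A^s$.

**Lemma 3.** *In every chart the following holds.*

1. *If $s\le1$, then $\|F(\cdot+h)-F\|_{L^1(-\rho,\rho)}\le Ch^s$ for $0<h\le\rho$.*
2. *If $s>1$, then each $F_\alpha$ belongs to $\mathcal A^s$.*

*Proof.* **Step 1: comparison with a translate.** Fix a flow $q$, and let a tilde denote evaluation at $t+h$. On $(-2\rho,2\rho)$ put $Z=\tilde U-U$ and $\omega=|\tilde w-w|$. Subtracting the equations (4) gives

$$\tfrac12w_\alpha Z_\alpha''=\operatorname{div}(q-\tilde q)_\alpha+O(\omega).$$

If $Z_\alpha>Z_\beta$ on a link, then $\tilde U_\alpha>\tilde U_\beta$, so $\tilde q_{\alpha\beta}=0$. Similarly, $Z_\alpha<Z_\beta$ forces $q_{\alpha\beta}=0$. The sum of $\operatorname{div}(q-\tilde q)$ over any upper level set of $\alpha\mapsto Z_\alpha(t)$ is therefore nonnegative.

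Order the $N$ sites so that $Z_{(1)}\ge\dots\ge Z_{(N)}$ at $t$, and put $y_n=\sum_{l\le n}w_{(l)}Z''_{(l)}$, with $y_0=0$. We have shown that $y_n\ge-C\omega$ at the end of each block of equal values. For a.e. $t$, the second derivatives agree within each block, so $y_n$ is monotone along the block. Hence $y_n\ge-C\omega$ for every $n$.

The weights $w_\alpha$ are bounded above and away from zero. Let $A=2\sup w/\inf w$, $c_n=A^{-n}/w_{(n)}$ and $c_{N+1}=0$. Then $c_{n+1}\le c_n/2$, and summation by parts yields

$$\sum_nA^{-n}Z''_{(n)}=\sum_n(c_n-c_{n+1})y_n\ge c\sum_n|y_n|-C\omega\ge c|Z''|-C\omega .$$

For $v\in\mathbb R^H$, let $\Phi(v)$ be the maximum of $\sum_nA^{-n}v_{\alpha_n}$ over all orderings of the sites. The decreasing ordering attains it. The function $\Phi(Z)$ is a maximum of finitely many $C^{1,1}$ functions. Its second derivative is thus a measure with nonnegative singular part, and with density at least $\sum_nA^{-n}Z''_{(n)}$. Consequently,

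$$\int\zeta|Z''|\le C\int\zeta''\,\Phi(Z)+C\int\zeta\,\omega\qquad\text{for }0\le\zeta\in C_c^\infty(-2\rho,2\rho). \tag{5}$$

We have $|Z|\le Ch$ and $\omega\le Ch^{\min\{s,1\}}$. Part 1 now follows from (5) and (1).

**Step 2: the jumps have a preferred direction.** Let $s>1$. Divide (5) by $h$ and let $h\to0$. This shows that $U''$ and $\Lambda:=(\Phi(U'))'$ are locally $BV$ on $(-2\rho,2\rho)$, and that $|U'''|\le C\Lambda'+C\,\mathrm dt$ as measures. In particular,

$$|U''(t+)-U''(t-)|\le C\big(\Lambda(t+)-\Lambda(t-)\big). \tag{6}$$

No flow enters or leaves the set $S=\{\beta:U_\beta(t)=U_\alpha(t)\}$. Summing (4) over $S$ shows that, for a.e. $t$,

$$U_\alpha''=\Psi_S:=2\sum_{\beta\in S}\sigma_\beta w_\beta\Big/\sum_{\beta\in S}w_\beta .$$

Let $\mathcal F$ be the finite family of continuous functions formed by all $\Psi_S$ with $\emptyset\ne S\subset H$ and all sums $\sum_{n\le N}A^{-n}\Psi_{S_n}$. At a.e. point, each of $U_\alpha''$ and $\Lambda$ agrees with some member of $\mathcal F$.

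**Step 3: counting jumps.** We claim that $\mathcal F\subset\mathcal A^{s'}$ implies $U''_\alpha\in\mathcal A^{s'}$.

Given $J$, take a partition into $O(J^{-1/s'})$ intervals on which every member of $\mathcal F$ is within $J$ of a polynomial of bounded degree. Let $\kappa\ge3$ be a constant. For all pairs $p,\tilde p$ of these polynomials, subdivide at the isolated zeros of $p-\tilde p$ and of $p-\tilde p-\kappa J$. This multiplies the number of intervals by a bounded factor. On each resulting open interval, the polynomials fall into a fixed ordered list of groups. Each group has width at most $\kappa|\mathcal F|J$, and different groups are more than $\kappa J$ apart.

Let $v$ be $\Lambda$ or one of the $U_\alpha''$. Each one-sided limit of $v$ is within $J$ of exactly one group. This group can change only at a jump of $v$ larger than $(\kappa-2)J$, and it then changes in the direction of the jump. It must change at every jump larger than $(\kappa|\mathcal F|+2)J$.

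First take $v=\Lambda$ and $\kappa=3$. By (6), the group only moves upward. Each interval therefore contains at most $|\mathcal F|$ jumps of $\Lambda$ larger than $(3|\mathcal F|+2)J$. Add these points to the partition. By (6) again, all remaining jumps of $U''$ are at most $C_1J$, where $C_1\geq1$ is independent of $J$.

Now repeat the subdivision with $\kappa=C_1+2$, and take $v=U_\alpha''$. Its group cannot change within an interval, so it is within $CJ$ of a single polynomial there. This proves the claim.

**Step 4: iteration.** Step 2 gives $U''\in\mathcal A^1$. Suppose that $U''\in\mathcal A^{s_1}$, and put $s_2=\min\{s_1+1,s\}$. By (a) and (b), the functions $X_\alpha$ and $w_\alpha$ and the members of $\mathcal F$ lie in $\mathcal A^{s_2}$. Step 3 then gives $U''\in\mathcal A^{s_2}$. After finitely many rounds, $w$ and $U''$ lie in $\mathcal A^s$, and so does $F$ by (1). ∎

### 2.5 An error bound

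At each $t$, a chart carries a finite transportation problem. Suppose that $H$ has at least one link. The *marginal* of a vector $q$ indexed by the links of $H$ is the vector of its sums at the sites. Let $\mathcal K$ be the cone of marginals of vectors $q\ge0$. For $F\in\mathcal K$ and $k=(k_{\alpha\beta})$, put

$$\operatorname{val}(k,F)=\max\{k\cdot q:\ q\ge0\text{ has marginal }F\}.$$

We say that $\lambda\in\mathbb R^H$ *dominates* $k$ if $\lambda_\alpha+\lambda_\beta\ge k_{\alpha\beta}$ on all links. The next lemma is a form of the basis decomposition of parametric linear programming [14].

**Lemma 4.** *The cone $\mathcal K$ is a finite union of polyhedral cones $\mathcal K_l$, and there are Lipschitz maps $k\mapsto\lambda^l(k)$ such that $\lambda^l(k)$ dominates $k$ and*

$$\lambda^l(k)\cdot F-\operatorname{val}(k,F)\le C|k|\operatorname{dist}(F,\mathcal K_l)\qquad\text{for }F\in\mathcal K.$$

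*Proof.* Since $H$ is connected, $\mathcal K$ spans the hyperplane $\sigma^\perp$. For $F\in\sigma^\perp$, each spanning tree supports exactly one real vector with marginal $F$. Its entries have the form $\pm\sum_{\alpha\in S}\sigma_\alpha F_\alpha$ with $\emptyset\ne S\subsetneq H$. The zero sets of all these linear forms cut $\sigma^\perp$ into open cells. Let the $\mathcal K_l$ be the closures of the cells that meet $\mathcal K$.

Take $F\in\mathcal K$ in such a cell. Some maximizer is supported on a spanning tree, and it is positive on every link of that tree. By duality, some $\lambda\in\sigma^\perp$ dominates $k$ with equality on the tree. For any $F'$ in the closure of the cell, the vector on the same tree is nonnegative. Hence $F'\in\mathcal K$ and $\operatorname{val}(k,F')=\lambda\cdot F'$.

Apply this identity to a fixed basis of $\sigma^\perp$ inside the cell. It shows that $\lambda=:\lambda^l(k)$ is uniquely determined, is Lipschitz in $k$, and vanishes at $k=0$. Finally, $\operatorname{val}(k,F)=\min_l\lambda^l(k)\cdot F$ on $\mathcal K$. The difference in the statement is therefore $C|k|$-Lipschitz in $F$ and vanishes on $\mathcal K_l$. ∎

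**Lemma 5.** *Let $k(t)$ be a curve bounded by $1$ and $4$-Lipschitz in each component, and let $0<\tau\le1/2$. There is a Lipschitz curve $\lambda(t)$ dominating $k(t)$, with $|\lambda|\le C$ and*

$$\int_{-\rho}^{\rho}\big(\lambda\cdot F-\operatorname{val}(k,F)+\tau|\lambda'|^2\big)\,\mathrm dt\le C\mathcal R_s(\tau).$$

*The constant does not depend on $k$ or $\tau$.*

*Proof.* We take $\lambda(t)=\sum_l\zeta_l(t)\lambda^l(k(t))$, where $\zeta$ is a Lipschitz curve of probability vectors. By Lemma 4, it suffices to achieve

$$\int_{-\rho}^\rho\Big(\sum_l\zeta_l\operatorname{dist}(F,\mathcal K_l)+\tau|\zeta'|^2\Big)\mathrm dt\le C\mathcal R_s(\tau). \tag{7}$$

Write $\mathbf e_l$ for the unit vectors.

If $s\le1$, choose $l(t)$ measurably with $F(t)\in\mathcal K_{l(t)}$, and let $\zeta(t)$ be the average of $\mathbf e_{l(\cdot)}$ over $[t,t+h]$. By Lemma 3, the left side of (7) is at most $C(h^s+\tau h^{-2})$. Take $h=\rho\tau^{1/(s+2)}$.

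Now let $s>1$. A polynomial curve of bounded degree meets a polyhedron $\mathcal K_l+[-J,J]^H$ in a number of parameter intervals that is bounded uniformly in $J$. Lemma 3 therefore provides step functions $l_n(t)$, $n\ge1$, with

$$\operatorname{dist}(F(t),\mathcal K_{l_n(t)})\le C4^{-n}\quad\text{a.e.}$$

Their jumps lie in nonempty sets $S_1\subset S_2\subset\cdots$ with $|S_n|\le C4^{n/s}$. Let $l_0$ be constant.

For $1\le n\le N$, with $N$ to be chosen, put

$$h_n=2^n\sqrt\tau,\qquad \eta_n=\min\{1,\operatorname{dist}(\cdot,S_n)/h_n\},\qquad B_n=\{\eta_n<1\}.$$

With $\eta_0=1$ and $\eta_{N+1}=0$, these functions decrease in $n$. Set

$$\zeta=\sum_{n=0}^N(\eta_n-\eta_{n+1})\,\mathbf e_{l_n}.$$

This curve is Lipschitz, because the $n$-th coefficient vanishes at the jumps of $l_n$. For $n<N$, that coefficient also vanishes outside $B_{n+1}$. Since $h_n$ grows geometrically,

$$\tau|\zeta'|^2\le C\tau\Big(\sum_{n=1}^Nh_n^{-1}\mathbf 1_{B_n}\Big)^2\le C\sum_{n=1}^N4^{-n}\mathbf 1_{B_n}.$$

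As $|B_n|\le2h_n|S_n|$, the left side of (7) is at most

$$C4^{-N}+C\sum_{n=1}^N4^{-n}|B_n|\le C4^{-N}+C\sqrt\tau\sum_{n=1}^N2^{n(2/s-1)}.$$

Choose the least $N$ with $4^{-N}\le\tau^{\gamma(s)}$. The last sum is comparable to its final term if $s<2$, equals $N$ if $s=2$, and is bounded if $s>2$. In each case (7) follows. ∎

Call a function $k$ on trips a *test function* if $|k|\le1$ and $k$ is $1$-Lipschitz in $(x,y)$ for each route. Define

$$\Delta(P)=\min_{P^\star\in\mathcal O}\ \max_{k\text{ test}}\int k\,\mathrm d(P-P^\star).$$

By the dual formula for $W_1$, we have $\min_{\pi\in O^\star}W_1(\overline P,\pi)\le C\Delta(P)$.

**Theorem 1 (Error bound).** *Let $(\mu,\nu)$ be of class $s>0$. There is a constant $C$ such that, for all routed plans $P$ and all $0<\tau\le1/2$,*

$$\Delta(P)\le C\big(\mathcal R_s(\tau)+\mathcal E(P)/\tau\big).$$

*Proof.* The expression defining $\Delta(P)$ is continuous and affine in each variable on a product of compact convex sets. The minimum and maximum can therefore be exchanged [12]. So it suffices to fix a test function $k$ and find $P^\star\in\mathcal O$ for which $\int k\,\mathrm d(P-P^\star)$ obeys the bound.

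Let $k_r(m)$ be the composition of $k$ with (3). It is $4$-Lipschitz. We have $|x-X_i(m)|\le2|M_i(x)-m|$, and similarly for $y$, so Lemma 1 gives

$$\int k\,\mathrm dP\le\int k_r(m)\,\mathrm dP+C\mathcal E(P)^{1/2}. \tag{8}$$

**A partition of unity.** For each chart $H$, take a Lipschitz bump $[-\rho,\rho]\to[0,1]$ that equals $1$ near $0$ and vanishes at $\pm\rho$. Place a copy around each site of $H$, and call the resulting function on sites $\hat\vartheta_H$. By compactness, finitely many charts satisfy $\sum_H\hat\vartheta_H\ge1$ at all sites with $|m|\le m_0$. For these charts put

$$\vartheta_H=\hat\vartheta_H\Big/\max\Big\{1,\sum_{H'}\hat\vartheta_{H'}\Big\},\qquad\Gamma_0=\min_H\Gamma_H .$$

Consider a link with gap below $\Gamma_0$. If one of its ends lies in the support of $\hat\vartheta_H$, then the link is a translate of a link of $H$, by the definition of a chart. Hence every $\hat\vartheta_H$, and so every $\vartheta_H$, takes the same value at its two ends.

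**An upper bound for $P$.** Apply Lemma 5 to $k_r(m)$ in each chart, and call the result $\lambda^H$. If $H$ has no link, then $F=0$ in that chart and we take $\lambda^H=0$. The function $\lambda=\sum_H\vartheta_H\lambda^H$ on sites is bounded and satisfies $\tau\|\lambda'\|_2^2\le C\mathcal R_s(\tau)$.

Every trip with $\Gamma_r(m)<\Gamma_0$ satisfies $k_r(m)\le\lambda_i(m)+\lambda_j(m')$. By Lemma 1, the other trips have mass at most $\mathcal E(P)/\Gamma_0$. Combining (8), Lemma 1 and Young's inequality, we obtain

$$\int k\,\mathrm dP\le\sum_a\int\lambda_aF_a\,\mathrm dm+C\big(\mathcal R_s(\tau)+\mathcal E(P)/\tau\big). \tag{9}$$

**An optimal plan that nearly attains it.** In each chart, choose measurably a maximizer $q^H(t)$ for $\operatorname{val}(k(t),F(t))$. Comparing it with a flow $q$ in (4) gives

$$\sum q^H_{\alpha\beta}(U_\alpha-U_\beta)=\sum\sigma_\alpha F_\alpha U_\alpha=\sum q_{\alpha\beta}(U_\alpha-U_\beta)=0.$$

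Thus $q^H$ lives on tight links, where $\vartheta_H$ has a well-defined value. It follows that $\sum_H\vartheta_Hq^H$ is a flow. Let $P^\star\in\mathcal O$ be its image under (3). Then

$$\sum_a\int\lambda_aF_a\,\mathrm dm-\int k\,\mathrm dP^\star=\sum_H\int\sum_{\alpha\beta}\vartheta_H\,q^H_{\alpha\beta}\,(\lambda^H_\alpha+\lambda^H_\beta-k_{\alpha\beta})\,\mathrm dt .$$

All summands are nonnegative, so replacing $\vartheta_H$ by $1$ on $[-\rho,\rho]$ can only increase the right side. Lemma 5 then bounds it by $C\mathcal R_s(\tau)$. Together with (9), this proves the theorem. ∎

## 3 Rate of the zero-width limit

### 3.1 The 3D model and main results

As in [5], $\mathcal N_\varepsilon$ is the closed $\varepsilon$-neighborhood of $\mathsf G$ and $d_\varepsilon$ is its intrinsic distance.

**Definition 5 (Admissible marginals).** Families of probability measures $\mu_\varepsilon,\nu_\varepsilon$ on $\mathcal N_\varepsilon$ are *admissible* if there is a constant $K$ with $W_\infty(\mu_\varepsilon,\mu)\le K\varepsilon$ and $W_\infty(\nu_\varepsilon,\nu)\le K\varepsilon$.

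For example, one may convolve $\mu$ and $\nu$ with the uniform law on the ball of radius $\varepsilon$. For positive $f,g$, this gives absolutely continuous marginals with support $\mathcal N_\varepsilon$, as assumed in [5]. Below, $\pi_\varepsilon$ is any solution of (OT).

**Theorem 2 (Upper bound).** *Let $(\mu,\nu)$ be of class $s>0$, and let the marginals be admissible. Then, for all small $\varepsilon$,*

$$\min_{\pi\in O^\star}W_1(\pi_\varepsilon,\pi)\le C\,\mathcal R_s(\varepsilon),$$

*where $C$ depends on $\mathsf G,\mu,\nu,s$ and $K$.*

**Theorem 3 (Lower bound).** *There is a planar tree that carries the following examples. In each of them, $f$ and $g$ are bounded below by a positive constant on the whole tree, and the optimal plan $\pi_0$ is unique. The estimates hold for all admissible marginals and all choices of $\pi_\varepsilon$.*

1. *Let $0\le s<2$, and let $\omega$ be any positive function with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. There is a pair of class $s$ such that*
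$$W_1(\pi_\varepsilon,\pi_0)\ge\frac{c\,\varepsilon^{s/(s+2)}}{\log^4(1/\varepsilon)}\ \text{ for all small }\varepsilon,\qquad\limsup_{\varepsilon\to0}\frac{W_1(\pi_\varepsilon,\pi_0)}{\omega(\varepsilon)\,\varepsilon^{s/(s+2)}}=\infty .$$
2. *After inserting finitely many nodes of degree two, there is a pair with densities constant on each edge such that $W_1(\pi_\varepsilon,\pi_0)\ge\sqrt\varepsilon$ for all small $\varepsilon$.*

The case $s=0$ shows that no rate can be added to the convergence theorem of [5] under its hypotheses.

### 3.2 Properties of the cost

For $\bar x,\bar y\in\mathsf G$ and $\hat x,\hat y\in\mathcal N_\varepsilon$, we have

$$|d_\varepsilon(\hat x,\hat y)-d(\bar x,\bar y)|\le C_{\mathsf G}\big(\varepsilon+|\hat x-\bar x|+|\hat y-\bar y|\big), \tag{10}$$

where $C_{\mathsf G}$ denotes a constant depending only on $\mathsf G$. The upper bound for $d_\varepsilon$ follows by traveling along $\mathsf G$.

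For the lower bound, note that the $\varepsilon$-neighborhood of an edge is convex, so a shortest path meets it in a single segment, if at all. The path thus consists of boundedly many segments, each lying in one such neighborhood. Projecting each segment onto its edge does not increase its length. Consecutive projections are at most $2\varepsilon$ apart, and can be joined in $\mathsf G$ at an extra length $O(\varepsilon)$.

Let $\mathcal C_e$ be the solid cylinder of radius $\varepsilon$ around the edge $e$, shortened by $R\varepsilon$ at both ends. Fix $R$, depending only on $\mathsf G$, so that for small $\varepsilon$ this cylinder misses the neighborhoods of all other edges. A path in $\mathcal N_\varepsilon$ can then enter or leave $\mathcal C_e$ only through its end discs.

Suppose that a non-direct route $r$ leaves its first edge at the node $\mathsf v$ and enters its last edge at $\mathsf v'$. Let $D,D'$ be the corresponding end discs, and define the *saving*

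$$\theta_r=2R\varepsilon+d(\mathsf v,\mathsf v')-d_\varepsilon(D,D').$$

For direct routes put $\theta_r=0$. Mirror trips have the same saving. Traveling along the axes shows that $\theta_r\ge0$, and (10) gives $\theta_r\le C_{\mathsf G}\,\varepsilon$.

**Lemma 6.** *Let $\delta(\cdot)$ be the distance to the set of nodes, and suppose that $|\hat x-\bar x|,|\hat y-\bar y|\le K\varepsilon$. Then*

$$\tfrac12d_\varepsilon(\hat x,\hat y)^2=\min\big\{\tfrac12\ell^2-\theta_r|\ell|+\ell(\eta-\xi)\big\}+O\Big(\frac{\varepsilon^2}{\varepsilon+\delta(\bar x)}+\frac{\varepsilon^2}{\varepsilon+\delta(\bar y)}\Big).$$

*The minimum is over all trips from $\bar x$ to $\bar y$, with $\xi=\langle\hat x-\bar x,\iota_i'\rangle$ and $\eta=\langle\hat y-\bar y,\iota_j'\rangle$.*

*Proof.* If $\delta(\bar x)$ or $\delta(\bar y)$ is at most a large constant times $\varepsilon$, the claim follows from (10). Otherwise $\hat x$ and $\hat y$ lie in the cylinders around the edges of $\bar x$ and $\bar y$. Their axial coordinates are $x+\xi$ and $y+\eta$, and their axial distances from the end discs are at least $\delta(\bar x)/2$ and $\delta(\bar y)/2$.

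A path between them either stays in one cylinder, or has a first exit disc $D$ and a last entry disc $D'$. In both cases its length is at least $|\ell+\eta-\xi|-\theta_r\ge0$ for the corresponding trip.

Conversely, for a non-direct trip, join $\hat x$ and $\hat y$ by segments to the ends of a shortest path from $D$ to $D'$. By Pythagoras' theorem, the total length exceeds $|\ell+\eta-\xi|-\theta_r$ by at most $4\varepsilon^2/\delta(\bar x)+4\varepsilon^2/\delta(\bar y)$. For a direct trip, the segment from $\hat x$ to $\hat y$ has squared length at most $(\ell+\eta-\xi)^2+4\varepsilon^2$. Expanding the square completes the proof. ∎

*Remark 1.* Around a corner, $\theta_r$ is of order $\varepsilon$; see Section 4.3. The $O(\varepsilon^2)$ comparison of the two costs in the proof of [5, Proposition 1] should therefore read $O(\varepsilon)$. This does not affect the conclusion of that proposition.

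**Proposition 1.** *Let $f,g$ be bounded and the marginals admissible. For small $\varepsilon$ there is a routed plan $P_\varepsilon$ with $W_1(\pi_\varepsilon,\overline P_\varepsilon)\le2K\varepsilon$ such that, for every routed plan $Q$,*

$$\tfrac12\mathcal E(P_\varepsilon)\le2\mathcal E(Q)+\int\theta_r|\ell|\,\mathrm d(P_\varepsilon-Q)+C\varepsilon^2\log(1/\varepsilon). \tag{11}$$

*Proof.* Fix couplings $(\bar x,\hat x)$ of $\mu,\mu_\varepsilon$ and $(\bar y,\hat y)$ of $\nu,\nu_\varepsilon$ with displacements at most $K\varepsilon$, and glue them to $\pi_\varepsilon$. Choose measurably a minimizing trip in Lemma 6, and replace it by its mirror with probability $1/2$. The mirror is also minimizing, since $\ell,\xi,\eta$ all change sign. The law $P_\varepsilon$ of this trip is a routed plan and satisfies the stated $W_1$ bound.

Given $Q$, attach points $\hat x,\hat y$ to its endpoints using the conditional laws of the two fixed couplings. This produces a competitor in (OT). The law of $(i,x,\hat x)$ is the same in both constructions, and so is the law of $(j,y,\hat y)$.

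Since $\ell=2(m-x)=2(y-m')$, Lemma 1 gives, for $P=P_\varepsilon$ and for $P=Q$,

$$\mathbb E\big[\ell(\eta-\xi)\big]=2\,\mathbb E\big[(y-M_j(y))\eta\big]-2\,\mathbb E\big[(M_i(x)-x)\xi\big]+O\big(\varepsilon\,\mathcal E(P)^{1/2}\big).$$

The two expectations on the right do not depend on $P$. The error in Lemma 6 has expectation $O(\varepsilon^2\log(1/\varepsilon))$, because the densities are bounded. Optimality of $\pi_\varepsilon$ thus yields

$$\mathcal E(P_\varepsilon)\le\mathcal E(Q)+\int\theta_r|\ell|\,\mathrm d(P_\varepsilon-Q)+C\varepsilon\big(\mathcal E(P_\varepsilon)^{1/2}+\mathcal E(Q)^{1/2}\big)+C\varepsilon^2\log(1/\varepsilon).$$

Young's inequality gives (11). ∎

### 3.3 Convergence on an arbitrary network

*Proof of Theorem 2.* In (11), take $Q\in\mathcal O$ attaining $\Delta(P_\varepsilon)$. The function $\theta_r|\ell|$ is $C\varepsilon$ times a test function, so

$$\mathcal E(P_\varepsilon)\le C_1\varepsilon\,\Delta(P_\varepsilon)+C\varepsilon^2\log(1/\varepsilon).$$

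Let $C_2$ be the constant of Theorem 1, and apply that theorem with $\tau=2C_1C_2\varepsilon$. We obtain

$$\Delta(P_\varepsilon)\le C\mathcal R_s(\varepsilon)+\tfrac12\Delta(P_\varepsilon)+C\varepsilon\log(1/\varepsilon).$$

Hence $\Delta(P_\varepsilon)\le C\mathcal R_s(\varepsilon)$. Since $W_1(\pi_\varepsilon,\overline P_\varepsilon)\le2K\varepsilon$, the theorem follows. ∎

## 4 A network with slow convergence

In Sections 4.1–4.3, the constants $c,C$ are absolute.

### 4.1 The tree and the measures

In the plane $x_3=0$, take the four arms of a cross and two side pipes:

$$\begin{aligned}\mathsf W&=[-5,0]\times\{0\},&\mathsf E&=[0,5]\times\{0\},&\mathsf A&=\{1\}\times[0,6],\\ \mathsf S&=\{0\}\times[-5,0],&\mathsf N&=\{0\}\times[0,5],&\mathsf B&=[-6,0]\times\{-1\}.\end{aligned}$$

```
              N   A
              |   |
     W -------+---+------ E
              |
   B ---------+
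              |
              S
```

The nodes are the integer points. Define the *height* as $x_1+x_2$ on the arms, $1-x_2$ on $\mathsf A$, and $-1-x_1$ on $\mathsf B$. It is continuous and has slope $\pm1$ on every edge. Six paths ascend from height $-5$ to height $5$. Named by their first and last pipes, they are $\mathsf{WN},\mathsf{SB},\mathsf{AE},\mathsf{WE},\mathsf{SN}$ and $\mathsf{SE}$.

Let $T:[-5,5]\to[-5,5]$ be continuous, fix $\pm5$, equal $z+3$ on $[-4,1]$, and be affine on the two remaining intervals. Its slopes are $4$, $1$ and $1/4$.

Let $u,v:(-2,-1)\to[0,1]$ be measurable with $uv=0$. Extend them by $u=1$ on $(-3,-2)\cup(0,1)$, by $v=1$ on $(-4,-3)\cup(-1,0)$, and by zero elsewhere. We give the paths the following weights.

| Path | $\mathsf{WN},\ \mathsf{SB},\ \mathsf{AE}$ | $\mathsf{WE}$ | $\mathsf{SN}$ | $\mathsf{SE}$ |
|---|---|---|---|---|
| Weight at height $z$ | $1$ | $u(z)$ | $v(z)$ | $0$ |

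On each path, the plan $\pi_0$ sends the mass $Z_0^{-1}\cdot\text{weight}\cdot\mathrm dz$ from height $z$ to height $T(z)$. Here $Z_0\in[34,35]$ normalizes the total mass. Let $\mu,\nu$ be the marginals of $\pi_0$, and let $P_0$ be its lift by shortest trips.

The paths of weight $1$ cover all edges except the two that join the origin to $(0,-1)$ and $(1,0)$. The extensions of $u$ and $v$ give these two edges both source and target mass. Hence $c\le f,g\le C$ everywhere. On each edge, each of $Z_0f$ and $Z_0g$ is a constant, possibly plus a copy of $u|_{(-2,-1)}$ or $v|_{(-2,-1)}$.

Let $z,z'$ be the heights of the endpoints of a trip, and consider

$$\tfrac12\big(\ell^2-(z'-z)^2\big)+\int_{T(z)}^{z'}\big(T^{-1}(t)-z\big)\,\mathrm dt. \tag{12}$$

Both terms are nonnegative, and the second is at least $\frac18(z'-T(z))^2$. Their sum differs from $\frac12\ell^2$ by a function of $z$ plus a function of $z'$, and it vanishes $P_0$-a.e. Therefore $\pi_0$ is optimal, and $\mathcal E(P)$ is the integral of (12) for every routed plan $P$.

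### 4.2 Uniqueness and the unused turn

Call a trip *regular of level* $n\in\mathbb Z$ if it ascends, meaning $|\ell|=z'-z$, and if $z,T^{-1}(z')\in(n,n+1)$. The possible pairs of first and last pipes are as follows.

| Level | Pairs |
|---|---|
| $-4$ | $\mathsf{WW},\mathsf{SS},\mathsf{SB},\mathsf{AA}$ |
| $-3$ | $\mathsf{WN},\mathsf{WE},\mathsf{SN},\mathsf{SE},\mathsf{SB},\mathsf{AA}$ |
| $-2$ | $\mathsf{WN},\mathsf{WE},\mathsf{SN},\mathsf{SE},\mathsf{SB},\mathsf{AE}$ |
| $-1$ | $\mathsf{WN},\mathsf{WE},\mathsf{SN},\mathsf{SE},\mathsf{BB},\mathsf{AE}$ |
| $0$ | $\mathsf{NN},\mathsf{EE},\mathsf{BB},\mathsf{AE}$ |

At all other levels, a regular trip stays within one straight pipe.

Regard each row as a bipartite graph. At levels $-4$ and $0$ it is a forest. At levels $-3,-2,-1$ it has exactly one cycle, so the arrays with zero marginals are the multiples of

$$\mathbf c=\mathbf 1_{\mathsf{SE}}+\mathbf 1_{\mathsf{WN}}-\mathbf 1_{\mathsf{WE}}-\mathbf 1_{\mathsf{SN}} .$$

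By (12), every optimal plan ascends from height $z$ to height $T(z)$. Disintegrate it with respect to $z$. For a.e. $z$, it differs from $\pi_0$ at most by a multiple $t(z)\mathbf c$. Nonnegativity of the $\mathsf{SE}$ entry gives $t\ge0$. Nonnegativity of the $\mathsf{WE}$ and $\mathsf{SN}$ entries, together with $uv=0$, gives $t\le0$. Thus **$\pi_0$ is the unique optimal plan.**

Let $\Sigma$ be the set of pairs whose first point lies on $\mathsf S$ at a height in $[-2,-1]$, and whose second point lies on $\mathsf E$ at a height in $[1,2]$. None of the five paths used by $\pi_0$ contains such a pair. By compactness, $\Sigma$ has distance at least $c$ from $\operatorname{spt}\pi_0$. Every plan $\pi$ therefore satisfies

$$W_1(\pi,\pi_0)\ge c\,\pi(\Sigma). \tag{13}$$

The next lemma says that a nearly optimal plan can save noticeably more than $P_0$ only by charging $\Sigma$.

**Lemma 7.** *Every routed plan satisfies*

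$$\int\theta_r|\ell|\,\mathrm d(P-P_0)\le C\varepsilon\big(\overline P(\Sigma)+\mathcal E(P)^{1/3}\big).$$

*Proof.* Write $\mathcal E=\mathcal E(P)$, and note that $\mathcal E\le C$.

We first bound the mass of the irregular trips. Suppose that $z$ and $z'$ are at distance at least $h$ from $\mathbb Z$, and that (12) is below $h^2/512$. Then $|z'-T(z)|<h/8$. So $z$ and $T^{-1}(z')$ lie in the same unit interval, and $z'>z$ because $T(z)-z\ge3h/4$.

If such a trip did not ascend, it would not be direct. It would then descend along a whole edge, or between one of its endpoints and a node. This would give $|\ell|\ge z'-z+2h$, contrary to the bound on (12). The trip is therefore regular. By Markov's inequality, the irregular trips have mass at most $Ch+C\mathcal E/h^2$. Optimizing in $h$ gives the bound $C\mathcal E^{1/3}$.

Ascending straight trips have $\theta_r=0$, so among regular trips only the levels $-4\le n\le0$ contribute. At such a level, $\theta_r$ depends only on the pair of pipes. By (12), replacing $|\ell|$ by $3$ on these trips changes the integral by $O(\varepsilon\mathcal E^{1/2})$.

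Let $p^n$ and $p^n_0$ be the arrays of masses of the regular trips of level $n$ under $P$ and $P_0$. Their marginals differ by $O(\mathcal E^{1/3})$. Hence $p^n-p_0^n=O(\mathcal E^{1/3})$ for $n=-4$ and $n=0$, while

$$p^n-p^n_0=p^n_{\mathsf{SE}}\,\mathbf c+O(\mathcal E^{1/3})\qquad\text{for }n=-3,-2,-1.$$

The $\mathsf{SN}$ entry of $p_0^{-3}$ and the $\mathsf{WE}$ entry of $p_0^{-1}$ vanish. Since $p^n\ge0$, it follows that $p^n_{\mathsf{SE}}=O(\mathcal E^{1/3})$ for $n=-3$ and $n=-1$. Finally, $p^{-2}_{\mathsf{SE}}\le\overline P(\Sigma)$. The claim now follows from $0\le\theta_r\le C\varepsilon$. ∎

### 4.3 A competitor that takes the turn

Let $\chi,\tilde\chi$ be functions on $(-2,-1)$ with

$$0\le\chi\le u,\qquad0\le\tilde\chi\le v,\qquad\int\chi=\int\tilde\chi,$$

and put $\Xi(z)=\int_{-2}^z(\chi-\tilde\chi)$.

**Proposition 2.** *There are absolute constants $c_0,C_0>0$ with the following property. For admissible marginals, for $\varepsilon\le\varepsilon_0(u,v,K)$, and for all such $\chi,\tilde\chi$,*

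$$W_1(\pi_\varepsilon,\pi_0)\ge c_0\int\chi-\frac{C_0}{\varepsilon}\|\Xi\|_{2}^2-C_0\sqrt\varepsilon .$$

*Proof.* We obtain a routed plan $Q$ by changing $P_0$ at level $-2$ only. Along each path, use the increasing map from the heights $(-2,-1)$ to the heights $(1,2)$ between the following weights. The target weights are evaluated at $z'-3$.

| Path | Source weight | Target weight |
|---|---|---|
| $\mathsf{WE}$ | $u-\chi$ | $u-\chi$ |
| $\mathsf{SN}$ | $v-\tilde\chi$ | $v-\tilde\chi$ |
| $\mathsf{SE}$ | $\chi$ | $\chi$ |
| $\mathsf{WN}$ | $1+\chi$ | $1+\tilde\chi$ |
| $\mathsf{SB}$ | $1+\tilde\chi-\chi$ | $1$ |
| $\mathsf{AE}$ | $1$ | $1$ |

All weights are nonnegative, and adding them pipe by pipe shows that the marginals are unchanged.

On $\mathsf{WN}$ and $\mathsf{SB}$, the two distribution functions differ by $\pm\Xi$, and the target weight is at least $1$. Hence $|z'-z-3|\le|\Xi(z)|$ there. On the other paths $z'=z+3$. By (12),

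$$\mathcal E(Q)\le C\|\Xi\|_2^2 .$$

At level $-2$, the straight pairs $\mathsf{WE}$ and $\mathsf{SN}$ have no saving. The pairs $\mathsf{WN}$ and $\mathsf{SE}$ each save at least $(2-\sqrt2)\varepsilon$, because the corner at the origin can be cut by a chord of the ball of radius $\varepsilon$. The array of masses at this level changes by $(Z_0^{-1}\int\chi)\,\mathbf c$. Therefore

$$\int\theta_r|\ell|\,\mathrm d(Q-P_0)\ge c\,\varepsilon\int\chi-C\varepsilon\|\Xi\|_2 .$$

Choose $\varepsilon_0$ so small that the last term of (11) is at most $\varepsilon^{3/2}$. Then (11) and Lemma 7 give

$$\int\theta_r|\ell|\,\mathrm d(Q-P_0)\le C\varepsilon\,\overline P_\varepsilon(\Sigma)+\Big[C\varepsilon\,\mathcal E(P_\varepsilon)^{1/3}-\tfrac12\mathcal E(P_\varepsilon)\Big]+C\|\Xi\|_2^2+\varepsilon^{3/2}.$$

The bracket is at most $C\varepsilon^{3/2}$, and $\varepsilon\|\Xi\|_2\le\varepsilon^2+\|\Xi\|_2^2$. Combining the two bounds and dividing by $\varepsilon$, we find

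$$\overline P_\varepsilon(\Sigma)\ge c\int\chi-\frac C\varepsilon\|\Xi\|_2^2-C\sqrt\varepsilon .$$

The claim follows from (13), since $W_1(\pi_\varepsilon,\overline P_\varepsilon)\le2K\varepsilon\le\sqrt\varepsilon$ for small $\varepsilon$. ∎

### 4.4 Choice of the densities

*Proof of Theorem 3.* It remains to choose $u$ and $v$ on $(-2,-1)$.

**Part 1.** Put $h_n=2^{-n}$, and let $n(\varepsilon)$ be the least $n\ge1$ with $h_n^{s+2}\le c_0\varepsilon/(8C_0)$. Choose $\varepsilon_k\downarrow0$, $k\ge1$, such that the numbers $n(\varepsilon_k)$ are distinct and $\omega(\varepsilon_k)^{1/4}\le2^{-k-1}$. Let $a_n=1/(4n^2)$, increased by $\omega(\varepsilon_k)^{1/4}$ if $n=n(\varepsilon_k)$.

Since $\sum a_n<1$, we can place disjoint intervals $J_n$ in $(-2,-1)$, where $J_n$ consists of $\lfloor a_n/(2h_n)\rfloor$ periods of length $2h_n$. For large $n$ we have $|J_n|\ge a_n/2$.

Fix $\varphi\in C_c^\infty(0,1)$ with $0\le\varphi\le1$ and $\int\varphi=1/2$. On each period $[z_0,z_0+2h_n]$ of $J_n$, set

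$$u(z)=a_nh_n^s\,\varphi\Big(\frac{z-z_0}{h_n}\Big),\qquad v(z)=a_nh_n^s\,\varphi\Big(\frac{z-z_0-h_n}{h_n}\Big).$$

Put $u=v=0$ on the rest of $(-2,-1)$. The bumps have disjoint supports and uniformly bounded $C^s$ norms, and their heights tend to zero. So $uv=0$ and the pair $(\mu,\nu)$ is of class $s$, also when $s=0$.

Apply Proposition 2 with $n=n(\varepsilon)$, $\chi=u\mathbf 1_{J_n}$ and $\tilde\chi=v\mathbf 1_{J_n}$. Here

$$\int\chi=\tfrac14|J_n|\,a_nh_n^s,\qquad|\Xi|\le a_nh_n^{s+1}\mathbf 1_{J_n}.$$

For small $\varepsilon$ we obtain

$$W_1(\pi_\varepsilon,\pi_0)\ge|J_n|\,a_nh_n^s\Big(\frac{c_0}4-\frac{C_0h_n^{s+2}}{\varepsilon}\Big)-C_0\sqrt\varepsilon\ge c\,a_n^2\,\varepsilon^{s/(s+2)}-C_0\sqrt\varepsilon .$$

We have $a_n^2\ge c\log^{-4}(1/\varepsilon)$ and $s/(s+2)<1/2$, so the last term can be absorbed. This proves the first estimate. At $\varepsilon=\varepsilon_k$ we also have $a_n^2\ge\omega(\varepsilon_k)^{1/2}$, which proves the second.

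**Part 2.** Divide $(-2,-1)$ into $2\kappa$ equal intervals. Let $u$ be the indicator function of the odd ones and $v$ that of the even ones. There are $\kappa$ points at which an odd interval is followed by an even one. Let $\chi$ and $\tilde\chi$ be the indicator functions of the intervals of length $h$ immediately to the left and to the right of these points, respectively.

For small $h$, we have $\int\chi=\kappa h$ and $\|\Xi\|_2^2\le\kappa h^3$. With $h^2=c_0\varepsilon/(2C_0)$, Proposition 2 gives

$$W_1(\pi_\varepsilon,\pi_0)\ge\Big(\frac{c_0\kappa}2\sqrt{\frac{c_0}{2C_0}}-C_0\Big)\sqrt\varepsilon .$$

Since $c_0$ and $C_0$ are absolute, we can fix $\kappa$ so that the factor in parentheses is at least $1$. Finally, declare the finitely many jump points of $f$ and $g$ to be nodes. This changes neither $\mathcal N_\varepsilon$ nor the transport problems, and it makes the densities constant on every edge. ∎

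*Remark 2.* Optimizing $\tau$ in Theorem 1 gives $\Delta(P)\le C\mathcal E(P)^{s/(2s+2)}$ for $0<s<2$, and $\Delta(P)\le C\mathcal E(P)^{1/3}$ for $s>2$. Neither exponent can be increased. Indeed, by (13), the competitors $Q$ in Part 1 have $\Delta(Q)\ge c\,n^{-4}h_n^s$ and $\mathcal E(Q)\le Ch_n^{2s+2}$. Those in Part 2 have $\Delta(Q)\ge ch$ and $\mathcal E(Q)\le Ch^3$.
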